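# Mean-variance portfolio selection with a market-dependent exit-time: the exact worst-case exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard closed-form mean-variance frontiers with an uncertain exit-time assume that the exit is unrelated to the return shocks. We determine how much of the frontier survives when the exit keeps its distribution but may react to the market in any non-anticipating way. The regimes follow a finite, irreducible, homogeneous Markov chain, the returns are square integrable and free of arbitrage, and wealth is measured in units of a reference asset. Let $S_{\rm ind}$ be the best Sharpe ratio under an independent exit. We find an exponent $\gamma\in[0,1)$, defined by a Perron root condition, and one stationary strategy whose Sharpe ratio $S$ satisfies $1+S^2\ge c(1+S_{\rm ind}^2)^\gamma$ at every bounded exit-time. No larger exponent is possible, even for an investor who knows the exit rule. In a Brownian market with constant coefficients, $c=1$ and $\gamma=\sqrt2-1$, with equality at first-passage times. We also solve the worst-case problem for each finitely supported exit distribution. If only two moments of the returns are fixed, the guaranteed $S^2$ is only of order $\log S_{\rm ind}$.

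**Mathematics Subject Classification.** 91G10, 90C39, 60G40.

**Keywords.** Multi-period mean-variance portfolio selection, regime-switching, uncertain exit-time, dependence uncertainty, duality.

## Introduction

Li and Ng [18] and Zhou and Li [26] solved the dynamic versions of the mean-variance (M-V) problem of Markowitz [20]. In their solutions performance compounds. With independent returns, one plus the squared optimal Sharpe ratio is the product of the corresponding one-period quantities, so it grows exponentially with the horizon. Černý *et al.* [5] give a general account of this property.

An investor seldom knows the horizon in advance. Guo and Hu [9] solved the multi-period problem with an independent random exit-time, and Wu and Li [23] added regime-switching. Wu *et al.* [24] let the exit probability depend on the current regime. Keykhaei [15], whose paper is our starting point, obtained the frontier for an exogenous exit-time in a non-homogeneous regime-switching market with only risky assets. The inputs of his formula are the transition probabilities, the first two moments of the returns, and the distribution of the exit-time.

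As [15] observes, actual exits also have endogenous causes. Redemptions and margin calls, for example, follow losses. Martellini and Urošević [21] allowed such dependence in a static M-V model, and Blanchet-Scalliet *et al.* [3] allowed it under expected utility. Yu [25], Lv *et al.* [19] and Kharroubi *et al.* [16] treated dynamic quadratic problems with a dependent horizon by backward equations, and the theory of Černý and Kallsen [4] applies to stopped markets. These works take the joint law of the exit and the market as given. Huang *et al.* [12, 13] allowed ambiguity about the exit for static portfolios under VaR and CVaR. To our knowledge, no sharp comparison with the exogenous dynamic frontier is available when the dependence is unspecified.

In this paper we give such a comparison. Let $S_{\rm ind}(p)$ be the best Sharpe ratio when the exit-time has distribution $p$ and is independent of the market. Let $S_{\rm wc}(p)$ be the best Sharpe ratio under the least favourable exit-time with the same distribution. Our main result, Theorem 2.6, states that

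$$\liminf_{S_{\rm ind}(p)\to\infty}\ \frac{\log(1+S_{\rm wc}(p)^2)}{\log(1+S_{\rm ind}(p)^2)}=\gamma<1,$$

where $\gamma$ is computed from one-period data. One stationary strategy, which uses neither $p$ nor the exit rule, guarantees this exponent. The loss occurs for simple distributions: Theorem 2.5 gives the exact long-horizon rate whenever the exit probabilities increase geometrically.

In a Brownian market with constant coefficients the comparison is an exact inequality,

$$1+S_{\rm wc}^2\ \ge\ (1+S_{\rm ind}^2)^{\sqrt2-1},$$

and equality occurs at every level of $S_{\rm ind}$. Up to scale, the only strategy with this guarantee multiplies the classical feedback coefficient by $\sqrt2-1$. The classical strategy itself guarantees only the exponent $2-\sqrt3$.

Our model is narrower than that of [15] in three respects. The chain is homogeneous and irreducible, arbitrage is excluded, and wealth is expressed in units of the reference asset. With a random horizon the last convention is a real modelling choice, and we make no claim about undiscounted wealth.

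Several of our tools are classical. The $L^q$ duality for pricing densities goes back to Hansen and Jagannathan [10], Snow [22] and Grandits [8]. Perron roots for multiplicative criteria appear in Howard and Matheson [11]. Hölder's inequality is applied to stopped exponential martingales in proofs of Novikov's criterion; see Krylov [17]. Stopping with a prescribed distribution was studied by Bayraktar and Miller [1] and Beiglböck *et al.* [2], and controller-stopper games by Karatzas and Sudderth [14].

Section 1 formulates the problems, and Section 2 determines the exponent. Section 3 solves the worst-case problem for a prescribed exit distribution. Section 4 treats special cases, and Section 5 gives numerical values.

## 1. Problem formulations

The market has $N+1$ assets, and all amounts are expressed in units of asset 0. The regime $X_n\in\{1,\dots,L\}$ has an irreducible transition matrix $Q$ and starts at $i_0$. In regime $i$, the vector of excess returns has the law $F_i$ of a random vector $R(i)\in\mathbb R^N$. A prime denotes transposition.

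We assume that each $R(i)$ is square integrable with mean $m_i\ne0$, and that there is no arbitrage:

$$k'R(i)\ge0\ \text{ a.s.}\quad\Longrightarrow\quad k=0 .$$

The covariance matrix $\Sigma_i$ of $R(i)$ is then positive definite. Put $s_i^2=m_i'\Sigma_i^{-1}m_i>0$.

An *exit-time* is a bounded stopping time $\tau\ge1$ on a filtered probability space that carries the market. This means that $X_n$ is $\mathcal F_n$-measurable, the return $R_n$ of period $n$ is $\mathcal F_{n+1}$-measurable, and

$$\mathrm P(R_n\in B,\ X_{n+1}=j\mid\mathcal F_n)=F_{X_n}(B)\,Q(X_n,j).\tag{1.1}$$

The filtration is part of the specification of $\tau$. It may be larger than the market filtration $\mathcal H_n=\sigma(X_0,R_0,\dots,R_{n-1},X_n)$. Thus the exit may depend on realized returns, regimes and outside events, but it cannot foresee returns. Its distribution is denoted by $p=(p_n)$, where $p_n=\mathrm P(\tau=n)$.

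A *strategy* is a sequence of square integrable, $\mathcal F_n$-measurable vectors $\pi_n\in\mathbb R^N$. Its gain, its wealth and its gap to a unit target gain are

$$G_n=\sum_{k<n}\pi_k'R_k,\qquad W_n=w_0+G_n,\qquad Y_n=1-G_n .$$

Write $\mathrm{Sh}(G)=\mathbb E[G]/\sqrt{\mathrm{Var}[G]}$, with $0/0=0$, and define

$$S(\tau)=\sup_\pi\mathrm{Sh}(G_\tau),\qquad v(\tau)=\inf_\pi\mathbb E[Y_\tau^2].$$

Since $\min_{d\in\mathbb R}\mathbb E[(1-dG)^2]=1/(1+\mathrm{Sh}(G)^2)$, we have

$$1+\mathrm{Sh}(G_\tau)^2\ge\frac1{\mathbb E[Y_\tau^2]},\qquad 1+S(\tau)^2=\frac1{v(\tau)}.\tag{1.2}$$

The infimum of $\mathrm{Var}[W_\tau]$ subject to $\mathbb E[W_\tau]=\mu$ is $(\mu-w_0)^2/S(\tau)^2$. Hence $v(\tau)$ determines the whole efficient frontier.

In the exogenous model, $\tau$ is independent of the market and $\mathcal F_n\subset\mathcal H_n\vee\sigma(\tau)$. Given $\tau$ and the regime path, the returns are independent. A period in regime $i$ therefore multiplies the conditional mean of $Y^2$ by at least

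$$\min_k\mathbb E[(1-k'R(i))^2]=\frac1{1+s_i^2},$$

and linear feedback attains this factor. So in this model $v(\tau)$ equals

$$u(p)=\sum_np_n\,\mathbb E\Big[\prod_{k<n}\frac1{1+s_{X_k}^2}\Big].\tag{1.3}$$

This agrees with formula (2.18) of [15] when the return of asset 0 is one.

We compare $u(p)$ with the worst-case value

$$\bar v(p)=\sup\{v(\tau):\ \tau\text{ is an exit-time with distribution }p\}.$$

The corresponding Sharpe ratios are given by $1+S_{\rm ind}(p)^2=1/u(p)$ and $1+S_{\rm wc}(p)^2=1/\bar v(p)$. In the definition of $\bar v$ the investor knows the exit rule. Theorem 3.2 shows that knowing $p$ alone gives the same value.

## 2. The worst-case efficient frontier

### 2.1. Auxiliary problem

For $r\ge2$ consider the one-period problem

$$\kappa_r(i)=\min_{k\in\mathbb R^N}\mathbb E\,|1-k'R(i)|^r .$$

The objective is lower semicontinuous by Fatou's lemma. It equals one at $k=0$ and exceeds one outside the compact set $\{k:\|1-k'R(i)\|_2\le1\}$. Hence a minimizer $k_r(i)$ exists in this set, and $0<\kappa_2(i)^{r/2}\le\kappa_r(i)\le1$.

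Let $\Lambda(r)$ be the Perron root of the irreducible matrix $(\kappa_r(i)Q(i,j))_{i,j}$, and let $h_r$ be a positive eigenvector:

$$\kappa_r(i)\,(Qh_r)(i)=\Lambda(r)\,h_r(i).\tag{2.1}$$

Iterating (2.1) gives

$$\frac{h_r(i_0)}{\max h_r}\,\Lambda(r)^n\ \le\ \mathbb E\Big[\prod_{k<n}\kappa_r(X_k)\Big]\ \le\ \frac{h_r(i_0)}{\min h_r}\,\Lambda(r)^n .\tag{2.2}$$

Put $\lambda=\Lambda(2)\in(0,1)$. By (1.3) and (2.2), there are constants $c_1,c_2>0$, both equal to one if $L=1$, such that

$$c_1\,\mathbb E[\lambda^\tau]\le u(p)\le c_2\,\mathbb E[\lambda^\tau]\tag{2.3}$$

whenever $\tau$ has distribution $p$.

**Lemma 2.1.** *The function $\Lambda(r)^{1/r}$ is nondecreasing and left-continuous, and it tends to one as $r\to\infty$. It is continuous if the returns are bounded. Moreover, $\Lambda(r)^{2/r}>\lambda$ for $r>2$.*

*Proof.* Absence of arbitrage gives $\|1-k'R(i)\|_\infty\ge1$ for every $k$.

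Let $2\le t<r$. Since $\kappa_t(i)^{1/t}\le\kappa_r(i)^{1/r}$, the number $\eta=\max_i\kappa_t(i)/\kappa_r(i)^{t/r}$ is at most one. Jensen's inequality and (2.2) give $\Lambda(t)\le\eta\Lambda(r)^{t/r}$, which proves monotonicity.

If $t=2$, then $\eta<1$. Otherwise, for some $i$, the $L^2$ and $L^r$ norms of $1-k_r(i)'R(i)$ would both equal $\kappa_2(i)^{1/2}$. Its modulus would then be a constant smaller than one, which is impossible. This proves the last assertion.

Let $r_l\uparrow r\le\infty$. Along a subsequence, $k_{r_l}(i)$ converges to some $k$. Apply Fatou's lemma at an exponent $t<r$ and let $t\uparrow r$. This gives

$$\|1-k'R(i)\|_r\le\lim_l\kappa_{r_l}(i)^{1/r_l}.$$

Thus $\kappa_r(i)$ is left-continuous in $r$, and $\kappa_r(i)^{1/r}\to1$ as $r\to\infty$. For bounded returns, the inequality $\kappa_t(i)\le\mathbb E|1-k_r(i)'R(i)|^t$ also gives right-continuity. These properties pass to $\Lambda$, because the Perron root is continuous and $\min_i\kappa_r(i)\le\Lambda(r)\le1$. ∎

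For $x\in(0,1)$, the function $x^{1/2-1/r}$ decreases continuously from $1$ to $\sqrt x$ on $[2,\infty)$. By Lemma 2.1, the set of $r\ge2$ with $\Lambda(r)\le x^{r/2-1}$ is therefore a compact interval containing $2$. Define

$$r(x)=\max\{r\ge2:\ \Lambda(r)\le x^{r/2-1}\},\qquad \gamma(x)=1-\frac2{r(x)},\qquad\gamma=\gamma(\lambda).\tag{2.4}$$

Then $0\le\gamma(x)<1$. For bounded returns, $r(x)>2$ and $\Lambda(r(x))=x^{r(x)/2-1}$.

The next lemma supplies bounded, possibly signed, pricing densities. Their boundedness lets us avoid any moment assumption beyond the second.

**Lemma 2.2.** *Let $r\ge2$, $q=r/(r-1)$ and $0<\eta<1$. For each $i$ there is a bounded Borel function $z_i$ such that $z=z_i(R(i))$ satisfies*

$$\mathbb E[z]=1,\qquad\mathbb E[zR(i)]=0,\qquad\mathbb E|z|^q\le(\eta\,\kappa_r(i))^{1-q}.$$

*For bounded returns one can take $\eta=1$, with equality in the last relation.*

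*Proof.* Write $R=R(i)$. The linear map $z\mapsto(\mathbb E[z],\mathbb E[zR])$ sends the bounded functions of $R$ onto $\mathbb R^{N+1}$, because no nonzero affine function of $R$ vanishes almost surely. Hence

$$\phi(b_0,b)=\inf\{\|z\|_q:\ z\text{ bounded},\ \mathbb E[z]=b_0,\ \mathbb E[zR]=b\}$$

is a finite seminorm.

By the Hahn–Banach theorem there is $(a_0,a)$ with $a_0=\phi(1,0)\ge1$ and $a_0b_0+a'b\le\phi(b_0,b)$ for all $(b_0,b)$. So $\mathbb E[z(a_0+a'R)]\le\|z\|_q$ for all bounded $z$. The converse of Hölder's inequality gives $\|a_0+a'R\|_r\le1$. Therefore $\phi(1,0)\le\kappa_r(i)^{-1/r}$, and the first claim follows because $q/r=q-1$.

For bounded returns, put $y=1-k_r(i)'R$ and $z=|y|^{r-2}y/\kappa_r(i)$. The first-order condition gives $\mathbb E[zR]=0$. Hence $\mathbb E[z]=\mathbb E[zy]=1$, and $\mathbb E|z|^q=\kappa_r(i)^{1-q}$. ∎

### 2.2. Upper and lower bounds

We first give one strategy that works against all exit-times.

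**Proposition 2.3.** *Let $x\in(0,1)$ and $r=r(x)$. Under the strategy*

$$\pi_n=Y_n\,k_r(X_n),\tag{2.5}$$

*every exit-time satisfies $\mathbb E[G_\tau]\ge0$ and*

$$\mathbb E[Y_\tau^2]\le\Big(\frac{h_r(i_0)}{\min h_r}\Big)^{2/r}\,\big(\mathbb E[x^\tau]\big)^{\gamma(x)}.$$

*Proof.* We have $Y_{n+1}=Y_n(1-k_r(X_n)'R_n)$. The last factor has conditional second moment at most one. So $\mathbb E[Y_\tau^2]\le1$, and hence $\mathbb E[G_\tau]\ge0$.

By (1.1), (2.1) and (2.4), the process $|Y_n|^r x^{-n(r/2-1)}h_r(X_n)$ is a supermartingale. Optional stopping gives

$$\mathbb E\big[|Y_\tau|^r x^{-\tau(r/2-1)}\big]\le \frac{h_r(i_0)}{\min h_r}.$$

Now apply Hölder's inequality to the identity

$$Y_\tau^2=\big(|Y_\tau|^r x^{-\tau(r/2-1)}\big)^{2/r}\,(x^\tau)^{1-2/r}.\qquad∎$$

Next we construct one exit-time that works against all strategies. For $x\in(0,1)$ and $T\ge1$, let

$$p^{x,T}_n=\frac{(1-x)\,x^{T-n}}{1-x^T},\qquad n=1,\dots,T.$$

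These exit probabilities grow by the factor $1/x$ per period, like the force of mortality in Gompertz's law.

**Proposition 2.4.** *Let $x\in(0,1)$ and $r>r(x)$. There is $c>0$ such that*

$$\bar v(p^{x,T})\ge c\,x^{(1-2/r)T}\qquad\text{for all }T\ge1 .$$

*For bounded returns this also holds with $r=r(x)$.*

*Proof.* Put $q=r/(r-1)\in(1,2)$, $h=h_r$ and $\eta=x^{r/2-1}/\Lambda(r)$. Then $\eta<1$ in the first case and $\eta=1$ in the second. Take the functions $z_i$ from Lemma 2.2. Let $U$ be uniform on $(0,1)$ and independent of the market, and let $\mathcal F_n=\mathcal H_n\vee\sigma(U)$. Condition (1.1) holds. None of the constants below depends on $T$.

*Step 1: a pricing process.* Define $Z_0=1$ and

$$Z_{n+1}=Z_n\,z_{X_n}(R_n)\,\frac{h(X_{n+1})}{(Qh)(X_n)} .$$

Each $Z_n$ is bounded. By (1.1) and Lemma 2.2, $Z_nY_n$ is a martingale for every strategy. Moreover, by (2.1),

$$\begin{aligned}\mathbb E\big[|Z_{n+1}|^qh(X_{n+1})^{1-q}\mid\mathcal F_n\big]&\le|Z_n|^q\big(\eta\,\kappa_r(X_n)(Qh)(X_n)\big)^{1-q}\\&=|Z_n|^qh(X_n)^{1-q}\,x^{(r/2-1)(1-q)} .\end{aligned}$$

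Put $D_n=|Z_n|x^{-n/2}$. Since $(r/2-1)(q-1)=1-q/2$, the process $D_n^q\,x^n\,h(X_n)^{1-q}$ is a supermartingale. Thus every bounded stopping time $\sigma$ satisfies

$$\mathbb E[D_\sigma^q\,x^\sigma]\le H:=\big(\max h/h(i_0)\big)^{q-1}.\tag{2.6}$$

*Step 2: a first-passage time.* Let $b=x^{-T/q}>1$ and

$$\sigma=T\wedge\min\{n:\ D_n\ge b\}.$$

Then $\sigma\ge1$. The $z_i$ are bounded, so $D_{n+1}\le JD_n$ for a constant $J$, and hence $D_\sigma\le Jb$. From (2.6) and $2/q-1=1-2/r$ we obtain

$$\mathbb E[Z_\sigma^2]=\mathbb E[D_\sigma^2x^\sigma]\le(Jb)^{2-q}H=J^{2-q}H\,x^{-(1-2/r)T}.\tag{2.7}$$

For $n<T$ we have $D_\sigma^qx^\sigma\ge x^{n-T}$ on $\{\sigma=n\}$. So (2.6) also gives $\mathrm P(\sigma=n)\le Hx^{T-n}$. This bound holds for $n=T$ as well, because $H\ge1$. With $\alpha=(1-x)/H$ it follows that

$$\alpha\,\mathrm P(\sigma=n)\le p_n^{x,T},\qquad n=1,\dots,T.$$

*Step 3: matching the distribution.* Split $(0,1)$ into an interval $I_0$ of length $\alpha$ and intervals $I_n$ of lengths $p_n^{x,T}-\alpha\mathrm P(\sigma=n)$. Set $\tau=\sigma$ if $U\in I_0$, and $\tau=n$ if $U\in I_n$ with $n\ge1$. This is an exit-time with distribution $p^{x,T}$.

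The event $\{U\in I_0\}$ belongs to $\mathcal F_0$ and is independent of $Z_\sigma$. For any strategy, optional stopping and the Cauchy–Schwarz inequality give

$$\alpha=\mathbb E\big[\mathbf 1_{\{U\in I_0\}}Z_\sigma Y_\tau\big]\le\big(\alpha\,\mathbb E[Z_\sigma^2]\big)^{1/2}\,\big(\mathbb E[Y_\tau^2]\big)^{1/2}.$$

Hence $v(\tau)\ge\alpha/\mathbb E[Z_\sigma^2]$, and (2.7) completes the proof. ∎

### 2.3. The exact exponent

**Theorem 2.5.** *For every $x\in(0,1)$,*

$$\lim_{T\to\infty}\bar v(p^{x,T})^{1/T}=x^{\gamma(x)}\ >\ \max\{x,\lambda\}=\lim_{T\to\infty}u(p^{x,T})^{1/T}.$$

*For bounded returns there are $c,C>0$ such that $c\,x^{\gamma(x)T}\le\bar v(p^{x,T})\le C\,(Tx^T)^{\gamma(x)}$ for all $T$.*

*Proof.* If $\tau$ has distribution $p^{x,T}$, then $\mathbb E[x^\tau]\le Tx^T$. Proposition 2.3 gives $\bar v(p^{x,T})\le C(Tx^T)^{\gamma(x)}$. Proposition 2.4 gives the lower bound for bounded returns, and it gives the first limit in general on letting $r\downarrow r(x)$.

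By (2.3), $u(p^{x,T})$ is comparable to $\sum_{n=1}^T x^{T-n}\lambda^n$. This gives the second limit.

Finally, $x^{\gamma(x)}>x$ because $\gamma(x)<1$. If $r=r(x)>2$, then $x^{\gamma(x)}\ge\Lambda(r)^{2/r}>\lambda$ by Lemma 2.1. If $r(x)=2$, then $x^{\gamma(x)}=1>\lambda$. ∎

**Theorem 2.6.** *In the market of Section 1, let $\gamma$ be given by (2.4).*

(I) *There is a constant $c>0$, depending only on the market and equal to one if $L=1$, with the following property. For every exit-time $\tau$ with distribution $p$, the strategy (2.5) with $r=r(\lambda)$ has $\mathrm{Sh}(G_\tau)\ge0$ and*

$$1+\mathrm{Sh}(G_\tau)^2\ \ge\ c\,\big(1+S_{\rm ind}(p)^2\big)^{\gamma}.$$

(II) *The exponent cannot be increased, even if the strategy may depend on the exit rule. More precisely, over all finitely supported $p$,*

$$\liminf_{S_{\rm ind}(p)\to\infty}\frac{\log(1+S_{\rm wc}(p)^2)}{\log(1+S_{\rm ind}(p)^2)}=\gamma,$$

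*and the ratio tends to $\gamma$ along the distributions $p^{\lambda,T}$.*

*Proof.* Proposition 2.3 with $x=\lambda$, together with (2.3), gives $\mathbb E[Y_\tau^2]\le c^{-1}u(p)^\gamma$. By (1.2) this proves (I), and it shows that the lower limit in (II) is at least $\gamma$.

Theorem 2.5 with $x=\lambda$ gives $u(p^{\lambda,T})\to0$ and $\log\bar v(p^{\lambda,T})/\log u(p^{\lambda,T})\to\gamma$. ∎

The exogenous frontier depends on the returns only through two moments, whereas $\gamma$ depends on their tails. Suppose, for example, that for some $\nu\ge2$ we have $\mathbb E|k'R(i)|^r=\infty$ for all $i$, all $k\ne0$ and all $r>\nu$. Then $\Lambda(r)=1$ for $r>\nu$, and so $\gamma\le1-2/\nu$.

## 3. Solution for a prescribed exit distribution

The exponent $\gamma$ describes the worst distributions. A particular distribution may lose less, and a deterministic horizon loses nothing. We now compute $\bar v(p)$ for a given $p$ by attaching a Lagrange multiplier to each constraint $\mathrm P(\tau=n)=p_n$.

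Let $\mathbb T=\{n:p_n>0\}$ and $T=\max\mathbb T$. For $g\in\mathbb R^{\mathbb T}$ put $V_T(i,y)=y^2-g_T$. For $n=T-1,\dots,0$ define

$$C_n(i,y)=\min_{\pi\in\mathbb R^N}\sum_jQ(i,j)\,\mathbb E\big[V_{n+1}(j,y-\pi'R(i))\big],\tag{3.1}$$

$$V_n(i,y)=\begin{cases}\max\{y^2-g_n,\ C_n(i,y)\},&n\in\mathbb T,\\ C_n(i,y),&n\notin\mathbb T.\end{cases}$$

Finally, let $\Psi(g)=V_0(i_0,1)+\sum_np_ng_n$.

**Lemma 3.1.** *The minimum in (3.1) is attained. The function $C_n(i,\cdot)$ is even and convex, and its right derivative at $y\ge0$ is at most $2\kappa_2(i)y$.*

*Proof.* Assume inductively that each $V_{n+1}(j,\cdot)$ is even and convex, has right derivative at most $2y$ for $y\ge0$, and is bounded below by $ay^2-b$ for some $a>0$ and $b$. This holds at time $T$.

The objective in (3.1) is then finite, jointly convex in $(y,\pi)$ and coercive in $\pi$. So the minimum is attained, and $C_n(i,\cdot)$ is even, convex and at least $a\kappa_2(i)y^2-b$. Comparison with $\pi=0$ shows that the minimizers grow at most linearly in $y$.

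Fix $y>0$ and a minimizer $\pi$, and put

$$\tilde y=y-\pi'R(i),\qquad e=1-k_2(i)'R(i),\qquad d=2e-\tilde y/y .$$

Since $d$ has the form $1-k'R(i)$, the position $\tilde y+td$ is attainable from $y+t$. By the induction hypothesis, every subgradient $\zeta$ of $V_{n+1}(j,\cdot)$ at $\tilde y$ satisfies $\zeta^2\le2\zeta\tilde y$. Therefore

$$\zeta d\le2\zeta e-\frac{\zeta^2}{2y}\le2ye^2 .$$

By dominated convergence, the right derivative of $C_n(i,\cdot)$ at $y$ is at most $2y\,\mathbb E[e^2]=2\kappa_2(i)y$. Convexity extends this bound to $y=0$. Taking the maximum with $y^2-g_n$ preserves the induction hypothesis. ∎

Let $\pi^g$ be the feedback strategy that uses the minimizer of least norm in (3.1) at $(X_n,Y_n)$. It is square integrable by the linear growth just noted.

By Lemma 3.1, the function $y^2-g_n-C_n(i,y)$ increases strictly to infinity with $|y|$. For $n\in\mathbb T$ with $n<T$, define

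$$b_n(i)=\min\{y\ge0:\ y^2-g_n\ge C_n(i,y)\}.$$

**Theorem 3.2.** *For every finitely supported $p$,*

$$\bar v(p)=\min_{g}\Psi(g),$$

*and some exit-time $\tau^*$ with distribution $p$ has $v(\tau^*)=\bar v(p)$. If $g$ is a minimizer and $Y$ is generated by $\pi^g$, then:*

(I) *$\mathbb E[Y_\tau^2]\le\bar v(p)$ for every exit-time with distribution $p$;*

(II) *for $n\in\mathbb T$ with $n<T$, almost surely $|Y_n|\ge b_n(X_n)$ on $\{\tau^*=n\}$, and $|Y_n|\le b_n(X_n)$ on $\{\tau^*>n\}$.*

*Proof.* Take any $g$ and use $\pi^g$. Write $V_n$ and $C_n$ for their values at $(X_n,Y_n)$. Then $\mathbb E[V_{n+1}\mid\mathcal F_n]=C_n$. For any exit-time with distribution $p$, it follows that

$$\Psi(g)-\mathbb E[Y_\tau^2]=\mathbb E\big[V_\tau-(Y_\tau^2-g_\tau)\big]+\mathbb E\Big[\sum_{n<\tau}(V_n-C_n)\Big]\ \ge0 .\tag{3.2}$$

Hence $\bar v(p)\le\Psi(g)$.

For the converse, let $\mathcal A$ be the set of families $a=(a_n)_{n\in\mathbb T}$ such that $a_n\ge0$ is $\mathcal H_n$-measurable and $\sum_na_n=1$. This set is convex and weak\* compact in $(L^\infty)^{\mathbb T}$. For strategies adapted to $(\mathcal H_n)$, put

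$$f(\pi,a)=\sum_n\mathbb E[a_nY_n^2],\qquad w(a)=\inf_\pi f(\pi,a).$$

The function $w$ is concave and upper semicontinuous, with values in $[0,1]$. Therefore

$$\varphi(\tilde p)=\max\{w(a):\ a\in\mathcal A,\ \mathbb E[a]=\tilde p\}$$

is a finite concave function on the probability vectors on $\mathbb T$. The point $p$ lies in the relative interior of this simplex, so $\varphi$ has a supergradient $g$ at $p$.

Given $\pi$, let $\rho$ be the first $n\in\mathbb T$ with $V_n=Y_n^2-g_n$. Before $\rho$ we have $V_n=C_n\le\mathbb E[V_{n+1}\mid\mathcal H_n]$. Thus $V_0(i_0,1)\le\mathbb E[Y_\rho^2-g_\rho]$.

Fan's minimax theorem [7] allows infimum and maximum to be exchanged for a real function that is convex in one variable, and concave and upper semicontinuous in a second variable ranging over a compact convex set. It gives

$$V_0(i_0,1)\le\inf_\pi\max_{a\in\mathcal A}\{f(\pi,a)-g'\mathbb E[a]\}=\max_{a\in\mathcal A}\{w(a)-g'\mathbb E[a]\}=\varphi(p)-g'p .$$

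So $\Psi(g)\le\varphi(p)$.

Let $a^*$ attain $\varphi(p)$, and let $U$ be uniform on $(0,1)$ and independent of the market. Define

$$\tau^*=\min\Big\{n\in\mathbb T:\sum_{k\le n}a_k^*\ge U\Big\},\qquad\mathcal F_n=\mathcal H_n\vee\sigma(\{\tau^*=k\}:k\le n).$$

Then (1.1) holds and $\mathrm P(\tau^*=n\mid\mathcal H_T)=a_n^*$, so $\tau^*$ has distribution $p$.

On $\{\tau^*>n\}$, any $\mathcal F_n$-measurable portfolio equals an $\mathcal H_n$-measurable one. Truncating these portfolios gives bounded $(\mathcal H_n)$-strategies whose gains at $\tau^*$ converge in $L^2$ to the original gain. Hence $v(\tau^*)\ge w(a^*)$. We have shown that

$$\Psi(g)\le\varphi(p)\le v(\tau^*)\le\bar v(p)\le\inf\Psi ,$$

so equality holds throughout.

Now let $g$ be any minimizer. Part (I) follows from (3.2). For $\tau=\tau^*$ the left side of (3.2) vanishes. So $V_n=Y_n^2-g_n$ on $\{\tau^*=n\}$, and $V_n=C_n$ on $\{\tau^*>n\}$. This is (II). ∎

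The least favourable exit is therefore a threshold rule, with randomization only at the threshold. It removes the investor when wealth is too far from the target. Below the target, this is a stop-loss rule.

**Corollary 3.3.** *Let $\omega>0$. The largest value of $\mathbb E[W_\tau]-\omega\mathrm{Var}[W_\tau]$ that can be guaranteed over all exit-times with distribution $p$ is $w_0+S_{\rm wc}(p)^2/(4\omega)$. It is guaranteed by the holdings of $\pi^g$ multiplied by $d=1/(2\omega\bar v(p))$, where $g$ minimizes $\Psi$.*

*Proof.* Completing a square gives

$$\mathbb E[G]-\omega\mathrm{Var}[G]\ge d-\frac1{4\omega}-\omega\,\mathbb E[(d-G)^2].$$

For the stated strategy, $\mathbb E[(d-G_\tau)^2]\le d^2\bar v(p)$. The right side is then at least $S_{\rm wc}(p)^2/(4\omega)$.

Under $\tau^*$, every strategy has $\mathbb E[G_{\tau^*}]\le S_{\rm wc}(p)\sqrt{\mathrm{Var}[G_{\tau^*}]}$. Maximizing over the variance gives the reverse bound. ∎

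## 4. Special cases

### 4.1. Continuous trading

Let $B$ be a multidimensional Brownian motion in a filtration satisfying the usual conditions. Let the market price of risk $\theta_t$ be bounded and progressively measurable. Describing a portfolio by its exposure $\pi_t$ to $B$, we have

$$dG_t=\pi_t'(\theta_t\,dt+dB_t),\qquad G_0=0,\qquad Y=1-G.$$

Put

$$M_t=\int_0^t\theta_s'\,dB_s,\qquad K_t=\int_0^t|\theta_s|^2ds .$$

In this subsection $\tau$ may be any finite stopping time. A strategy is admissible for $\tau$ if $\mathbb E\int_0^t|\pi_s|^2ds<\infty$ for all $t$ and $\sup_t\mathbb E[G_{t\wedge\tau}^2]<\infty$.

The process $Y^2e^K$ has drift $e^K|\pi-\theta Y|^2$. For constant $\theta$ and an exogenous exit, conditioning on $\tau$ shows that the classical rule $\pi=\theta Y$ is optimal and that

$$\frac1{1+S_{\rm ind}^2}=\mathbb E\big[e^{-|\theta|^2\tau}\big].$$

**Theorem 4.1.** *Let $\gamma_0=\sqrt2-1$ and $\pi^*_t=\gamma_0\theta_tY_t$.*

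(I) *For every finite stopping time, $\pi^*$ is admissible and $\mathbb E[Y_\tau^2]\le\big(\mathbb E[e^{-K_\tau}]\big)^{\gamma_0}$. In particular, for constant $\theta$,*

$$1+\mathrm{Sh}(G_\tau)^2\ge(1+S_{\rm ind}^2)^{\sqrt2-1}.\tag{4.1}$$

(II) *Let $\theta\neq0$ be constant, $a>0$ and $\tau_a=\inf\{t:M_t=-a\}$. Then*

$$1+S_{\rm ind}^2=e^{\sqrt2a},\qquad1+S(\tau_a)^2=e^{(2-\sqrt2)a}=(1+S_{\rm ind}^2)^{\sqrt2-1}.$$

(III) *In the setting of (II), suppose that a strategy is admissible, has positive expected gain and satisfies (4.1) at every $\tau_a$. Then its gain process is a positive constant multiple of that of $\pi^*$.*

*Proof.* (I) Since $\gamma_0+\gamma_0^2/2=1/2$, the strategy $\pi^*$ gives $Y=\exp(-\gamma_0M-K/2)$. Take $r=2+\sqrt2$, so that $r\gamma_0=\sqrt2$ and $1-2/r=\gamma_0$. Then

$$Y^re^{(r/2-1)K}=\exp(-\sqrt2M-K)$$

is a positive martingale. Its expectation at $\tau$ is at most one, and Hölder's inequality gives the bound as in Proposition 2.3. Applying the bound at $t\wedge\tau$ gives admissibility.

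(II) The Laplace transform of the Brownian passage time is $\mathbb E[e^{-K_{\tau_a}}]=e^{-\sqrt2a}$. Let $Z=\exp(-M-K/2)$. Then $Z\le e^a$ up to $\tau_a$, and

$$\mathbb E[Z_{\tau_a}^2]=e^{2a}\,\mathbb E[e^{-K_{\tau_a}}]=e^{(2-\sqrt2)a}.$$

For an admissible strategy, $ZY$ stopped at $\tau_a$ is a martingale bounded in $L^2$. Hence $\mathbb E[Z_{\tau_a}Y_{\tau_a}]=1$, and the Cauchy–Schwarz inequality gives $v(\tau_a)\ge e^{-(2-\sqrt2)a}$. Part (I) gives the reverse inequality.

(III) By (II), some positive multiple $d_aG$ attains $v(\tau_a)$. Equality in the Cauchy–Schwarz inequality determines its value at $\tau_a$. The martingale property then gives $d_aG=G^*$ on $[0,\tau_a]$, where $G^*$ is the gain of $\pi^*$. These intervals are nested and $G^*$ does not vanish identically on them, so $d_a$ does not depend on $a$. Let $a\to\infty$. ∎

**Remark 4.2.** For constant $\theta\ne0$, the exact exponent of the classical rule is $2-\sqrt3$.

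Indeed, this rule gives $Y=\exp(-M-3K/2)$, and $Y^re^{(r/2-1)K}$ is a martingale for $r=1+\sqrt3$. The argument of (I) yields the exponent $1-2/r=2-\sqrt3$.

Conversely, let $\sigma$ be the first time at which $M+K=-a$. Then $\mathrm P(\sigma<\infty)=e^{-2a}$ and $\mathbb E[e^{-K_\sigma}]=e^{-ra}$. Up to $\sigma$ we have $Y\le e^{a-K/2}$, with equality at $\sigma$. Take $\tau=\sigma\wedge T$ and let $T\to\infty$. In the limit,

$$1+S_{\rm ind}^2=e^{ra},\qquad \mathbb E[Y_\tau^2]=e^{(2-r)a},\qquad \mathbb E[Y_\tau]^2\le e^{-2a}\,\mathbb E[Y_\tau^2].$$

So the limiting squared Sharpe ratio is at most $(1+S_{\rm ind}^2)^{2-\sqrt3}/(1-e^{-2a})$.

### 4.2. Frequent trading with regime-switching

Let each period have length $\Delta$. Suppose that $Q=I+\Delta\Gamma$ for an irreducible generator $\Gamma$, and that

$$R(i)=\Delta\mu_i+\sqrt\Delta\,\xi_i .$$

Here $\mu_i\ne0$, and $\xi_i$ is bounded and centred with a positive definite covariance matrix $\Omega_i$. The assumptions of Section 1 hold for small $\Delta$.

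Put $\theta_i^2=\mu_i'\Omega_i^{-1}\mu_i$, and let $-\psi(c)$ be the largest real eigenvalue of $\Gamma-c\,\mathrm{diag}(\theta_i^2)$.

**Corollary 4.3.** *As $\Delta\to0$, the exponent $\gamma$ converges to $1-2/r_0$, where $r_0>2$ is the unique solution of*

$$\psi\Big(\frac r{2(r-1)}\Big)=\Big(\frac r2-1\Big)\psi(1).\tag{4.2}$$

*The limit lies in $[\sqrt2-1,\ 1/2)$. It equals $\sqrt2-1$ if all $\theta_i^2$ coincide.*

*Proof.* Fix $r\ge2$. The minimizers $k_r(i)$ satisfy $\mathbb E[(1-k'R(i))^2]\le1$, so they stay bounded as $\Delta\to0$. Uniformly for bounded $k$,

$$\mathbb E|1-k'R(i)|^r=1-\Delta r\,k'\mu_i+\tfrac12\Delta r(r-1)\,k'\Omega_ik+o(\Delta).$$

With $c_r=r/(2(r-1))$, this gives $\kappa_r(i)=1-\Delta c_r\theta_i^2+o(\Delta)$. Therefore

$$\Lambda(r)=1-\Delta\psi(c_r)+o(\Delta),\qquad\lambda^{r/2-1}=1-\Delta(r/2-1)\psi(1)+o(\Delta).$$

For the chain with generator $\Gamma$, the Feynman–Kac formula gives

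$$\psi(c)=-\lim_{t\to\infty}\frac1t\log\mathbb E\Big[\exp\Big(-c\int_0^t\theta_{X_s}^2ds\Big)\Big].$$

So $\psi$ is concave and strictly increasing, with $\psi(0)=0$. The left side of (4.2) decreases in $r$, while the right side increases from zero to infinity. Hence $r_0$ exists and is unique, and the expansions show that $r(\lambda)\to r_0$.

At $r=2+\sqrt2$ we have $c_r=r/2-1<1$, and concavity gives $\psi(c_r)\ge c_r\psi(1)$. Equality holds if $\psi$ is linear, which is the case when all $\theta_i^2$ coincide. At $r=4$ we have $\psi(2/3)<\psi(1)$. Thus $2+\sqrt2\le r_0<4$. ∎

### 4.3. Only two moments are known

Formula (1.3) uses only $Q$, $m_i$, $\Sigma_i$ and $p$. We now ask what these data alone guarantee.

Fix $Q$, the means $m_i\neq0$ and the positive definite matrices $\Sigma_i$. Let $\bar s^2$ be the average of $s_i^2$ under the stationary distribution of $Q$. Let $S_*(\varepsilon)$ be the infimum of $S(\tau)$ over all arbitrage-free return laws with these moments and all exit-times with $u(p)\le\varepsilon$. The last condition means $1+S_{\rm ind}(p)^2\ge1/\varepsilon$.

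**Theorem 4.4.** *As $\varepsilon\to0$,*

$$S_*(\varepsilon)^2\sim\frac{\bar s^2}{\log(1/\lambda)}\,\log\frac1\varepsilon .$$

*Proof.* Define $t$ by $\lambda^t=\varepsilon$. We must show that $S_*(\varepsilon)^2\sim\bar s^2t$.

*Lower bound.* Fix $\beta\in(0,1)$, and put $n_0=\lfloor\beta t\rfloor$ and $\ell=\beta^2\bar s^2t$. Define

$$A_n=\min\Big\{\ell,\ \sum_{k<n}s_{X_k}^2\Big\},\qquad\pi_n=\frac{A_{n+1}-A_n}{s_{X_n}^2}\,\Sigma_{X_n}^{-1}m_{X_n}.$$

The gain in period $n$ has conditional mean $A_{n+1}-A_n$ and conditional variance at most $A_{n+1}-A_n$. Thus $G-A$ is a martingale with $\mathbb E[(G_\tau-A_\tau)^2]\le\ell$. It follows that

$$\|1-G_\tau/\ell\|_2\le\ell^{-1/2}+\mathrm P(A_\tau<\ell)^{1/2}.$$

Moreover,

$$\mathrm P(A_\tau<\ell)\le\mathrm P(\tau<n_0)+\mathrm P\Big(\sum_{k<n_0}s_{X_k}^2<\ell\Big).$$

By (2.3), the first term is at most $\lambda^{t-n_0}/c_1$. For the second, note that $\ell/n_0\to\beta\bar s^2<\bar s^2$. Time averages of a finite irreducible chain deviate from their stationary mean by a fixed amount with exponentially small probability [6, Sect. 3.1].

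Both terms are therefore exponentially small in $t$, uniformly over the return laws and exit-times considered. Hence $v(\tau)\le(1+o(1))/\ell$. Letting $\beta\uparrow1$ gives the lower bound.

*Upper bound.* Let $T$ be the least positive integer with $c_2\lambda^T\le\varepsilon/2$. Then $T=t+O(1)$. Choose $0<\delta\le\varepsilon/(2T)$ so small that $s_i^2\delta<1-\delta$ for all $i$. Let

$$\xi=\begin{cases}\sqrt{(1-\delta)/\delta}&\text{with probability }\delta\quad\text{(a crash)},\\-\sqrt{\delta/(1-\delta)}&\text{otherwise.}\end{cases}$$

Then $\xi$ has mean zero and variance one. Let $\chi$ be an independent vector of independent symmetric signs, and set

$$R(i)=m_i-\frac{m_i}{s_i}\,\xi+\Big(\Sigma_i-\frac{m_im_i'}{s_i^2}\Big)^{1/2}\chi .$$

The matrix under the root is positive semidefinite by the Cauchy–Schwarz inequality. These returns have the required moments, and $\xi=-m_i'\Sigma_i^{-1}(R(i)-m_i)/s_i$ is observable. The density $z=1+s_i\xi$ is positive, with $\mathbb E[z]=1$ and $\mathbb E[zR(i)]=0$. Hence there is no arbitrage.

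Let $\tau$ be the end of the first crash period, or $T$ if that is earlier. Then

$$u(p)\le\delta T+c_2\lambda^T\le\varepsilon.$$

Let $Z_n$ be the product of the first $n$ densities. We have $\mathbb E[Z_\tau Y_\tau]=1$ for every strategy, and $0<Z_n\le1$ on $\{\tau>n\}$. Consequently,

$$S(\tau)^2\le\mathbb E[Z_\tau^2]-1=\sum_{n<T}\mathbb E\big[\mathbf 1_{\{\tau>n\}}Z_n^2s_{X_n}^2\big]\le\sum_{n<T}\mathbb E[s_{X_n}^2]=(1+o(1))\,\bar s^2t .\qquad∎$$

Thus two moments and an exit distribution guarantee only that squared Sharpe ratios add over time. Compounding requires further information, either on the tails of the returns or on the cause of the exit.

## 5. Numerical example

For a Brownian market with constant coefficients, Theorem 4.1 gives the following values. Each entry in the second row is guaranteed by $\pi^*$ at every stopping time with the stated $S_{\rm ind}$. It is also the best possible value at the corresponding first-passage time.

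| $S_{\rm ind}$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Guaranteed Sharpe ratio | 0.58 | 0.97 | 1.69 | 2.40 |

Next consider one regime and one risky asset with one-period Sharpe ratio $s=0.4$. Let the return have the two-point law used in the proof of Theorem 4.4, with probability $\delta$ of the bad outcome. The pricing density $z=1+s\xi$ is unique, so Lemma 2.2 gives $\kappa_r=\big(\mathbb E[z^{r/(r-1)}]\big)^{1-r}$. Hence $r(\lambda)$ solves

$$(r-1)\log\mathbb E\big[z^{r/(r-1)}\big]=(r/2-1)\log1.16 .$$

| $\delta$ | 0.5 | 0.1 | 0.01 | 0.0001 |
|---|---|---|---|---|
| $r(\lambda)$ | 3.50 | 3.30 | 3.08 | 2.69 |
| $\gamma$ | 0.43 | 0.39 | 0.35 | 0.26 |

These four markets have the same exogenous frontier for every exit distribution. Their worst-case exponents fall as the losses become rarer and larger.
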